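\documentclass[aip,cha,10pt,twocolumn]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{Pure versus mixed instability in the lossless third-order model: a classification by network topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the lossless third-order model of synchronous machines can lose stability through the rotor angles alone. Let $0<\chi\le1$ be the difference of static and transient reactance, and let the voltages lie in a fixed band. At every stable equilibrium, the algebraic connectivity of the angle Laplacian is at least of order $\chi$ on cactus networks, $\chi^2$ if every block is a line or a bundle of paths, and $\chi^3$ on all series-parallel networks. None of these networks has a pure angle instability. The classification is sharp up to subdivision of lines. After inserting at most two machines per line, for an open set of susceptances and small $\chi$, every series-parallel network attains its exponent and every other network has a pure angle instability.
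\end{abstract}

\maketitle

\begin{quotation}
A power grid can become unstable through its rotor angles, through its voltages, or through the coupling of the two. For two machines with voltage dynamics the first route is closed, because the coupling destroys the equilibrium while the angle subsystem is still stable. We show how far this fact extends to lossless networks. It holds for all grids built from series and parallel connections, and it can fail as soon as the grid contains a Wheatstone bridge. We also ask how much angle stability is left when the coupling takes over. For weak voltage dynamics the worst case follows a linear, a quadratic or a cubic law, depending on how the cycles of the grid overlap.
\end{quotation}

\section{Introduction}

Much of the theory of power grid synchronization keeps the voltage magnitudes fixed. An equilibrium is then stable exactly when a weighted Laplacian $\Lambda$ has positive algebraic connectivity $\lambda_2$.\cite{Mach08,Manik14} The weight of a line becomes negative when its angle difference exceeds $\pi/2$, and the definiteness of such signed Laplacians is governed by effective resistances.\cite{Zelazo14} The third-order model adds one voltage variable per machine.\cite{Mach08,Schm14} The strength of the voltage dynamics is set by the difference $\chi=X-X'$ of the static and transient reactances.

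Sharafutdinov \emph{et al.}\cite{Shara18} distinguished three routes to instability in this model: pure angle, pure voltage and mixed. They observed that two machines with $\chi>0$ never take the pure angle route. For networks they derived the necessary stability condition
\begin{equation}\label{eq:source}
 \lambda_2>\chi\|Av_F\|^2+O(\chi^2)
\end{equation}
(their Corollary 5). Here $v_F$ is the Fiedler vector and the matrix $A$ couples angles to voltages. They concluded that voltage dynamics raises the necessary connectivity to leading order, and they left the tightness of their bounds for future work. The coefficient $\|Av_F\|^2$ depends on the equilibrium, however. Condition \eqref{eq:source} therefore does not tell whether $\lambda_2$ stays away from zero on the stable equilibria of a given grid.

Th\"umler, Zhang and Timme\cite{Thuemler22} later showed that the pure voltage route is unphysical, which leaves the other two. The Schur complement approach has been extended to lossy grids.\cite{Gorjao19} For devices with voltage droop there are now decentralized sufficient conditions,\cite{Niehues24} as well as an exact matrix criterion with a graph-theoretic reduction for line angles below $\pi/2$.\cite{Bacic26} These criteria assess a given operating point. To our knowledge it has remained open whether a pure angle instability can occur at all for $\chi>0$.

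This article settles that question and determines how far \eqref{eq:source} can be made independent of the operating point. We assign to each graph an exponent $k\in\{1,2,3,\infty\}$, which is finite exactly for series-parallel graphs. For finite $k$, $\chi\le1$ and voltages in a fixed band, stability forces $\lambda_2\ge\mathrm{const}\cdot\chi^k$, whatever the power injections are. Conversely, for suitable susceptances and small $\chi$, a subdivision of the graph attains this order, or has a pure angle instability if $k=\infty$ (Theorem~\ref{th:main}). These are worst-case statements, and the examples use tuned set points. For $k\ge2$ they also contain line angles above $\pi/2$, which we show to be unavoidable.

Three earlier ideas enter the proofs. We use Duffin's description of series-parallel networks\cite{Duffin65} and the testing of stability on cuts, as in Ref.~\onlinecite{Taylor12}. The cancellations in our examples are related to those behind decoupled states of oscillator networks, where the signals that a node receives from another cluster add up to zero.\cite{Alex86,Salova20,Emen20}

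Section~\ref{sec:model} fixes the model, and Section~\ref{sec:linear} expresses stability through a complex network flow. Section~\ref{sec:routes} states the classification and proves the lower bounds. Section~\ref{sec:examples} constructs the matching examples, and Section~\ref{sec:conclusion} concludes.

\section{The third-order model and its operating points}\label{sec:model}

We consider $N\ge2$ machines on the nodes of a connected simple graph $G$, whose edges are lossless lines. They obey\cite{Schm14,Shara18}
\begin{align}
 \dot\delta_j&=\omega_j,\nonumber\\
 M_j\dot\omega_j&=P_j-D_j\omega_j+\sum_\ell B_{j\ell}E_jE_\ell\sin(\delta_\ell-\delta_j),\label{eq:model}\\
 T_j\dot E_j&=E^f_j-E_j+(X_j-X_j')\sum_\ell B_{j\ell}E_\ell\cos(\delta_\ell-\delta_j).\nonumber
\end{align}
The variables are the rotor angles $\delta_j$, the frequencies $\omega_j$ and the transient voltages $E_j$. The parameters $M_j$, $D_j$, $T_j$ and $X_j-X_j'$ are positive. For $j\ne\ell$, the susceptance $B_{j\ell}=B_{\ell j}$ is positive on lines and zero otherwise. The diagonal entries $B_{jj}\le0$ are arbitrary, so grids without shunts are included.

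We fix a voltage band with $0<E_-<1<E_+$. An \emph{operating point} is a pair $(\delta,E)$ with all $E_j\in[E_-,E_+]$. It is an equilibrium of \eqref{eq:model} with $\omega=0$ for exactly one choice of the powers $P_j$ and the field voltages $E^f_j$. The field voltages are positive when the reactance differences are small. Following Ref.~\onlinecite{Shara18}, we call a line \emph{critical} if $\cos(\delta_\ell-\delta_j)\le0$.

We write $x\gtrsim y$, or $y\lesssim x$, if $x\ge\beta N^{-p}y$. Here $p$ is an absolute constant, and $\beta>0$ depends only on the band, a lower bound on the line susceptances and an upper bound on $B_{\max}=\max_{j,\ell}|B_{j\ell}|$. In particular, $\beta$ depends neither on the operating point nor on the reactances.

\section{Linear stability and complex flows}\label{sec:linear}

For each line put $w_{j\ell}=B_{j\ell}E_jE_\ell$, and call $c_{j\ell}=w_{j\ell}\cos(\delta_\ell-\delta_j)$ its \emph{conductance}, by analogy with resistor networks. The linearization of \eqref{eq:model} involves the matrices
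\begin{align*}
 (\Lambda\xi)_j&=\sum_{\ell\ne j} c_{j\ell}(\xi_j-\xi_\ell),\\
 (A\xi)_j&=\sum_{\ell\ne j} B_{j\ell}E_\ell\sin(\delta_\ell-\delta_j)(\xi_j-\xi_\ell),\\
 H_{j\ell}&=B_{j\ell}\cos(\delta_\ell-\delta_j),
\end{align*}
and $K=\mathbf X^{-1}-H$, where $\mathbf X=\mathrm{diag}(X_j-X_j')$. The \emph{energy} of an angle perturbation $\xi\in\mathbb R^N$ is
\[
 \En(\xi)=\xi^\top\Lambda\xi=\sum_{\text{lines}}c_{j\ell}(\xi_j-\xi_\ell)^2 .
\]
We denote by $\lambda_2$ the smallest eigenvalue of $\Lambda$ on $\one^\perp$. An operating point is \emph{stable} if all eigenvalues of the Jacobian have negative real part, apart from one simple zero due to the global phase shift.

\begin{prop}[Ref.~\onlinecite{Shara18}, Proposition 1.II]\label{prop:schur}
An operating point is stable if and only if $K$ is positive definite and $\Lambda-A^\top K^{-1}A$ is positive definite on $\one^\perp$.
\end{prop}

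Our lower bounds rest on the necessity of this condition, which can be seen directly. A real number $\mu$ is an eigenvalue of the Jacobian exactly when
\[
 \begin{pmatrix}\Lambda+\mu D+\mu^2M&-A^\top\\-A&K+\mu T\mathbf X^{-1}\end{pmatrix}
\]
is singular, where $M,D,T$ are the diagonal parameter matrices. This matrix is positive definite for large $\mu$. Stability thus forces it to be positive semidefinite at $\mu=0$, with kernel spanned by $(\one,0)$. The Schur complement then gives the condition.

\begin{defn}
A \emph{pure angle instability} is an operating point with $\lambda_2=0$ that is a limit of stable operating points on the same graph. The parameters may vary in the limit process, but the limiting line susceptances and reactance differences must be positive.
\end{defn}

We associate two antisymmetric flows with a perturbation $\xi$, a real current and a complex flow:
\begin{align*}
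 I_{j\ell}&=c_{j\ell}(\xi_j-\xi_\ell),\\
 Z_{j\ell}&=w_{j\ell}\,e^{i(\delta_j+\delta_\ell)}(\xi_j-\xi_\ell).
\end{align*}
The current can be read off from $Z$ at either end of the line,
\begin{equation}\label{eq:ends}
 I_{j\ell}=\Re\big(e^{-2i\delta_j}Z_{j\ell}\big)=\Re\big(e^{-2i\delta_\ell}Z_{j\ell}\big).
\end{equation}
The divergence of $Z$ is
\begin{equation}\label{eq:div}
 d_j=\sum_\ell Z_{j\ell}=e^{2i\delta_j}\big[(\Lambda\xi)_j+iE_j(A\xi)_j\big].
\end{equation}
It vanishes when the perturbation drives neither the rotor nor the voltage of machine $j$. We put $S(\xi)=\sum_j|d_j|$.

\begin{lemma}\label{lem:basic}
(a) Let $0<\chi\le1$ and $X_j-X_j'\ge\chi$ for all $j$. At a stable operating point, every nonconstant $\xi$ satisfies
\begin{equation}\label{eq:basic}
 \En(\xi)>0,\qquad \En(\xi)\gtrsim\chi\,S(\xi)^2 .
\end{equation}
(b) Let $X_j-X_j'=\chi\le(2NB_{\max})^{-1}$ for all $j$. If $\En(\xi)>2\chi E_-^{-2}S(\xi)^2$ for every nonconstant $\xi$, then the operating point is stable.
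\end{lemma}

\begin{proof}
We have $\|H\|\le NB_{\max}$. In (a), Proposition~\ref{prop:schur} gives
\[
 \|A\xi\|^2\le\|K\|\,\En(\xi)\lesssim\En(\xi)/\chi .
\]
Since $\Lambda$ is positive semidefinite, also $\|\Lambda\xi\|^2\le\|\Lambda\|\,\En(\xi)$. Now use \eqref{eq:div}. In (b), $K$ is positive definite with $\|K^{-1}\|\le2\chi$, and $\|A\xi\|\le S(\xi)/E_-$. So Proposition~\ref{prop:schur} applies.
\end{proof}

\section{Routes to instability and network topology}\label{sec:routes}

A \emph{block} of $G$ is a bridge (a line on no cycle) or a maximal 2-connected subgraph. A \emph{bundle} is a union of two or more internally disjoint paths between the same two nodes. A graph is \emph{series-parallel} if it contains no subdivision of the complete graph $K_4$, which is the graph of a Wheatstone bridge with its supply line.

\begin{defn}
The exponent $k(G)$ is given by the first case that applies:
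\begin{itemize}
\item $k=1$ if every block is a line or a cycle, i.e., $G$ is a cactus;
\item $k=2$ if every block is a line or a bundle;
\item $k=3$ if $G$ is series-parallel;
\item $k=\infty$ otherwise.
\end{itemize}
\end{defn}

Subdividing a line, that is, inserting machines along it, does not change $k$.

\begin{thm}[Necessary connectivity]\label{th:main}
Let $G$ be a connected graph with at least two nodes, and let $k=k(G)$.
\begin{itemize}
\item[I.] Let $k$ be finite, $0<\chi\le1$ and $X_j-X_j'\ge\chi$ for all $j$. Then every stable operating point satisfies
\[
 \lambda_2\gtrsim\chi^{k}.
\]
\item[II.] There are a subdivision of $G$ with at most two new machines per line, and a nonempty open set of line susceptances on it, with the following property. Fix susceptances in this set and any $B_{jj}$, and let all $X_j-X_j'$ equal a sufficiently small $\chi>0$.

(a) If $k$ is finite, there is a stable operating point with $\lambda_2\le C\chi^k$, where $C$ does not depend on $\chi$.

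(b) If $k=\infty$, there is a pure angle instability. It is a nondegenerate saddle-node bifurcation, reached by changing the powers linearly with all other parameters fixed.
\end{itemize}
\end{thm}

The band is arbitrary, and the bound in Part I is locally uniform in the parameters. We therefore obtain the following extension of the two-machine observation.

\begin{corr}
A lossless series-parallel grid with all $X_j-X_j'>0$ has no pure angle instability at positive voltages.
\end{corr}

In the rest of this section we prove Part I. We fix a stable operating point, assume $X_j-X_j'\ge\chi$ with $0<\chi\le1$, and use stability only through \eqref{eq:basic}. The effective resistance $R_{ab}$ between two nodes is defined by
\[
 1/R_{ab}=\min\{\En(\xi):\xi_a-\xi_b=1\}.
\]
Suppose that the lines $(a,b)$ with $R_{ab}\le R$ connect all nodes. Then $\max\xi-\min\xi\le N\sqrt{R\,\En(\xi)}$ for every $\xi$, and hence
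\begin{equation}\label{eq:tree}
 \lambda_2\ge (N^3R)^{-1}.
\end{equation}

A vector on a block extends to $G$ with zero difference across all other lines. Thus \eqref{eq:basic} holds for each block as a network of its own. In particular, each block contributes a nonnegative energy, and resistances between nodes of one block can be computed within that block.

\subsection{Cuts and critical lines}

\begin{lemma}\label{lem:cut}
If $G$ is series-parallel, or if no line is critical, then $G$ has a connected spanning subgraph whose lines satisfy $c_{j\ell}\gtrsim\chi$.
\end{lemma}

\begin{proof}
Every nonempty cut contains a cut with two connected sides, so it suffices to find a suitable line in a cut of this kind. Let $\xi$ be the indicator vector of one side. Then $\En(\xi)$ is the sum of the conductances in the cut. By \eqref{eq:basic}, it is enough to find a node with $|d_j|\gtrsim1$.

If $G$ is series-parallel, the lines of the cut form a forest by Lemma~\ref{lem:graph}(a) in the Appendix. At a leaf $j$ with cut line $(j,\ell)$ we have $|d_j|=w_{j\ell}\gtrsim1$.

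Now let no line be critical, and take angle differences in $(-\pi/2,\pi/2)$. A cut line with $|\delta_\ell-\delta_j|\le\pi/2-1/N$ has $c_{j\ell}\gtrsim1$, so suppose there is none. Orient the cut lines in the direction of positive angle difference. Along a directed cycle of length $n\le N$, the differences would add up to a number in $(n\pi/2-1,n\pi/2)$. This interval contains no multiple of $2\pi$, so there is no directed cycle. Hence some node $j$ has outgoing cut lines but no incoming ones. All nonzero terms of $(A\xi)_j$ then have the same sign, and $|d_j|\gtrsim1$.
\end{proof}

If all conductances are positive, then $R_{j\ell}\le1/c_{j\ell}$. With \eqref{eq:tree} this gives a bound for every topology.

\begin{corr}\label{cor:nocrit}
Let $0<\chi\le1$ and all $X_j-X_j'\ge\chi$. On any graph, a stable operating point without critical lines satisfies $\lambda_2\gtrsim\chi$.
\end{corr}

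\subsection{Series-parallel networks}

With critical lines, the conductance of a line can be cancelled by a negative conductance of the remaining network. We show that on series-parallel graphs such a cancellation always drives the voltages.

We work within one block. A \emph{piece} is a subnetwork with two terminals, built from single lines by series and parallel composition, whose inner nodes have no further lines in the block. By Duffin's theorem,\cite{Duffin65,Epp92} removing any line $(a,b)$ from a 2-connected series-parallel graph leaves a piece with terminals $a,b$.

We call $\xi$ \emph{harmonic} at $j$ if $(\Lambda\xi)_j=0$. The energy is positive definite on vectors supported on the inner nodes of a piece $F$. Terminal values therefore have a unique extension that is harmonic at the inner nodes. It carries a total current $I=\Gamma_F(\xi_a-\xi_b)$ and has energy $\Gamma_F(\xi_a-\xi_b)^2$ in $F$, which defines the effective conductance $\Gamma_F$. Parallel conductances add. For two pieces in series,
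\begin{equation}\label{eq:series}
 \Gamma=\frac{\Gamma_1\Gamma_2}{\Gamma_1+\Gamma_2},\qquad\Gamma_1+\Gamma_2>0 .
\end{equation}
The denominator is positive because it is the energy of the vector that equals one at the junction, is harmonic inside both pieces and vanishes elsewhere.

For a single line, $\Gamma$ has the sign of the cosine of the terminal angle. The next lemma shows that a piece can violate this sign rule only if $Z$ has a large divergence inside it.

\begin{lemma}\label{lem:sign}
Let $\xi$ be harmonic at the inner nodes of a piece $F$ with terminals $a,b$, and let $I$ be its current through $F$. If $\Gamma_F\cos(\delta_b-\delta_a)\le0$, then
\[
 \sum_{j\text{ inner}}|d_j|\ge2|I| .
\]
\end{lemma}

\begin{proof}
We use induction over the composition and may assume $I\ne0$. A single line with $I\ne0$ cannot satisfy the hypothesis. In a parallel composition, consider the parts whose conductance has the sign of $\Gamma_F$. They satisfy the hypothesis and together carry a current of modulus at least $|I|$. The claim follows by adding their bounds.

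Let $F$ be the series composition of $F_1$ and $F_2$ at a node $m$. Put $\theta_1=\delta_m-\delta_a$ and $\theta_2=\delta_b-\delta_m$. Both parts carry the current $I$, so we are done if one of them satisfies the hypothesis. Otherwise $\Gamma_r\cos\theta_r>0$ for $r=1,2$. By \eqref{eq:series}, the hypothesis then reads $\cos\theta_1\cos\theta_2\cos(\theta_1+\theta_2)\le0$. In terms of $\tau_r=\tan\theta_r$, this is
\[
 \tau_1\tau_2\ge1 .
\]

Let $Z_a$ be the total complex flow from $a$ into $F_1$, $Z_m$ the flow from $F_1$ into $m$, and $Z_b$ the flow from $F_2$ into $b$. Summing divergences gives
\[
 |Z_a-Z_m|+|Z_m-Z_b|\le\sum_{j\text{ inner}}|d_j| .
\]
By \eqref{eq:ends}, $\Re(e^{-2i\delta_x}Z_x)=I$ for $x=a,m,b$. After a global phase shift we have $\delta_m=0$, so that $Z_m=I(1+it)$ with real $t$. Then
\begin{align*}
 |Z_a-Z_m|&\ge|\Re(e^{2i\theta_1}Z_m)-I|=|I\sin2\theta_1|\,|\tau_1+t|,\\
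 |Z_b-Z_m|&\ge|\Re(e^{-2i\theta_2}Z_m)-I|=|I\sin2\theta_2|\,|\tau_2-t|.
\end{align*}
The sum of the right-hand sides is at least
\[
 |I|\,|\tau_1+\tau_2|\min_r\frac{2|\tau_r|}{1+\tau_r^2}
 =2|I|\min_r\frac{\tau_1\tau_2+\tau_r^2}{1+\tau_r^2}\ge2|I| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.I for $k=3$]
Take a line $(a,b)$ with $c_{ab}\gtrsim\chi$ from Lemma~\ref{lem:cut}. If it is a bridge, then $R_{ab}=1/c_{ab}$. Otherwise let $F$ be the rest of its block. Let $\xi$ be harmonic inside $F$ with $\xi_a-\xi_b=1$, so that
\[
 1/R_{ab}=\En(\xi)=c_{ab}+\Gamma_F .
\]
If $\Gamma_F\ge-c_{ab}/2$, this is $\gtrsim\chi$. If not, Lemma~\ref{lem:sign} yields $S(\xi)\ge2|\Gamma_F|>c_{ab}$, and \eqref{eq:basic} gives $1/R_{ab}\gtrsim\chi c_{ab}^2\gtrsim\chi^3$. Now apply \eqref{eq:tree}.
\end{proof}

\subsection{Cycles and bundles}

On a path, a violation of the sign rule forces a divergence comparable to $|Z|$, which can be much larger than $|I|$. This lowers the exponent.

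\begin{lemma}\label{lem:bundle}
If a block is a bundle of paths between $a$ and $b$, then $R_{ab}\lesssim1/\chi$.
\end{lemma}

\begin{proof}
Let $\xi$ be the minimizer in the definition of $R_{ab}$, and let $w_0$ be the minimum of $w_{j\ell}$ over the lines. If $S(\xi)\ge w_0/(5N)$, the claim follows from \eqref{eq:basic}. So assume the opposite. Each path has a line with $|Z|\ge w_0/N$, and the flows on consecutive lines differ by a divergence. Hence every line of the block has
\begin{equation}\label{eq:Zlarge}
 |Z|\ge\frac{4w_0}{5N}>4S(\xi).
\end{equation}

Consider a path with nodes $a=0,1,\dots,n=b$ and nonzero current $I$, which equals its conductance $\Gamma$. Its angles $\theta_r=\delta_r-\delta_{r-1}$ have nonzero cosines. Choose $\alpha_r\in(-\pi/2,\pi/2)$ with $\alpha_r\equiv\theta_r$ modulo $\pi$, and put $y_r=(-1)^r\tan\alpha_r$. At the inner nodes, \eqref{eq:div} gives
\[
 |d_r|=|I|\,|\tan\alpha_r+\tan\alpha_{r+1}|=|I|\,|y_{r+1}-y_r| .
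\]
Let $s=(1+y_1^2)^{1/2}=1/\cos\alpha_1=|Z_{01}|/|I|$. By \eqref{eq:Zlarge}, the sequence $y_r$ has total variation below $s/4$. For $|y-y_1|\le s/4$ we have $(1+y^2)^{1/2}\ge3s/4$. Applying the mean value theorem to $\arctan$, we obtain
\[
 \sum_{r=1}^{n-1}|\alpha_r+\alpha_{r+1}|\le\frac{s/4}{(3s/4)^2}=\frac49\cos\alpha_1 .
\]
Now group consecutive terms of $\sum_r\alpha_r$ in pairs. The sum lies within $\frac49\cos\alpha_1$ of $0$ if $n$ is even, and of $\alpha_1$ if $n$ is odd. In both cases its cosine is positive. Thus $\cos(\delta_b-\delta_a)$ has the sign of $\prod_r\cos\theta_r$, which by \eqref{eq:series} is the sign of $\Gamma$.

All nonzero path conductances therefore have the same sign. Their sum is $1/R_{ab}>0$, so none is negative. As $G$ is simple, some path has an inner node. The indicator vector of this node has $S\ge w_0$, so by \eqref{eq:basic} one of its two lines has $\cos\theta\gtrsim\chi$. Evaluating the current of $\xi$ on this line and using \eqref{eq:Zlarge}, we find that this path has $\Gamma=|Z|\cos\theta\gtrsim\chi$.
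\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.I for $k=1,2$]
Bridges have resistance $\lesssim1/\chi$ by Lemma~\ref{lem:cut}. A cycle is a bundle between the ends of any of its lines. So Lemma~\ref{lem:bundle} and \eqref{eq:tree} settle the case $k=1$.

For $k=2$, consider a bundle between $a$ and $b$ and any vector $\xi$ on it with $\xi_b=0$. Put $\zeta=\xi-\xi_a\one_a$, where $\one_a$ is the indicator vector of $a$. Lemma~\ref{lem:bundle} gives $\xi_a^2\lesssim\En(\xi)/\chi$, and hence
\[
 \En(\zeta)\le2\En(\xi)+2\xi_a^2\,\En(\one_a)\lesssim\En(\xi)/\chi .
\]
Split $\zeta$ into its restrictions $\zeta^{(r)}$ to the inner nodes of the individual paths. Their energies are nonnegative and add up to $\En(\zeta)$. The complex flow of $\zeta^{(r)}$ lives on one path, so its value on each line is a partial sum of divergences. For a line of this path,
\[
 (\zeta_j-\zeta_\ell)^2\lesssim S(\zeta^{(r)})^2\lesssim\En(\zeta)/\chi\lesssim\En(\xi)/\chi^2 .
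\]
Thus $R_{j\ell}\lesssim\chi^{-2}$ for every line, and \eqref{eq:tree} applies.
\end{proof}

\section{Grids that attain the bounds}\label{sec:examples}

We turn to Part II of Theorem~\ref{th:main}. Constants may now depend on the grid, which is fixed before $\chi$ is chosen. If $\Lambda$ is positive semidefinite, every nonconstant $\xi$ gives
\begin{equation}\label{eq:rayleigh}
 \lambda_2\le\frac{2\,\En(\xi)}{(\max\xi-\min\xi)^2}.
\end{equation}

The case $k=1$ needs no subdivision and works for all susceptances. Take unit voltages, give one node the angle $\arccos\epsilon$ with small $\epsilon>0$, and give all others the angle zero. Every line has $c_{j\ell}\ge\epsilon w_{j\ell}$, so $\En\ge\mathrm{const}\cdot\epsilon S^2$. By Lemma~\ref{lem:basic}(b), the point is stable when $\epsilon$ is a large fixed multiple of $\chi$. The indicator vector of the chosen node gives $\lambda_2=O(\chi)$.

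\subsection{Stiff and bent lines}

In the remaining examples each node of $G$ has voltage one and angle $0$ or $\pi$. A line of $G$ is \emph{even} if its ends have the same angle and \emph{odd} otherwise. We realize each line in one of two ways.

A \emph{stiff} line is left unchanged if it is even. If it is odd, we insert two machines with unit voltage so that the angle changes in three steps of $\pi/3$. All sections of a stiff line have positive conductance and satisfy $|Z|\le2|I|$.

A \emph{bent} line from $a$ to $b$ receives one machine $m$ with $\delta_m=\delta_a+\varphi$, where $|\varphi|<\pi/2$. Put $g_1=B_{am}E_m$ and $g_2=\pm B_{mb}E_m$. The minus sign applies to odd lines, for which we require $B_{am}>B_{mb}$. The two sections have conductances $g_1\cos\varphi$ and $g_2\cos\varphi$, and both satisfy
\begin{equation}\label{eq:bentZ}
 Z=(1+i\tan\varphi)\,I .
\end{equation}
Their joint energy is
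\begin{equation}\label{eq:bentE}
 \cos\varphi\,\big[\gamma(\xi_b-\xi_a)^2+(g_1+g_2)(\xi_m-\hat\xi_m)^2\big],
\end{equation}
where $\hat\xi_m=\xi_a+\rho(\xi_b-\xi_a)$ and
\[
 \gamma=\frac{g_1g_2}{g_1+g_2},\qquad\rho=\frac{g_2}{g_1+g_2}.
\]
We call $\gamma$ the \emph{strength} of the line. With $E_m=1$, the susceptances can be chosen to give any positive strength to an even line and any negative strength to an odd line. For an even line, $\rho\in(0,1)$ can be prescribed as well.

The strength is proportional to $E_m$. After a small change of the susceptances, all strengths can thus be restored by small changes of the voltages $E_m$. The examples for $k=2,3$ prescribe only the strengths and allow any susceptances on the stiff lines. They therefore exist for an open set of susceptances.

A \emph{mirror pair} consists of two parallel pieces of equal effective conductance, with all lines bent by $+\varphi$ in one piece and by $-\varphi$ in the other. Let $\xi$ be harmonic inside the pair. By \eqref{eq:bentZ}, $Z$ has no divergence at the inner nodes, and its imaginary parts cancel at the terminals. The pair thus exchanges with its terminals a complex flow equal to its real current, however large $\tan\varphi$ is.

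\subsection{The quadratic and the cubic law}

In both cases we select two nodes $u,v$ of a block. The node $v$ and everything attached to the block at $v$ get the angle $\pi$. All other nodes of $G$ get the angle zero. The odd lines are then exactly the lines of the block at $v$. Lines outside the block are stiff.

\begin{lemma}\label{lem:family}
Consider operating points on a fixed grid that depend on a small $\epsilon>0$. Suppose that for some $\beta>0$:
\begin{itemize}
\item[(i)] $\En(\zeta)\ge\beta\epsilon\|\zeta\|^2$ whenever $\zeta_u=\zeta_v=0$;
\item[(ii)] the vector $h$ with $h_u=0$, $h_v=1$ that is harmonic at all other nodes has $\En(h)>0$ and $\En(h)\ge\beta\epsilon S(h)^2$.
\end{itemize}
Then there is a $\beta'>0$ such that, for small $\epsilon$, the point is stable when all $X_j-X_j'$ equal $\chi=\beta'\epsilon$.
\end{lemma}

\begin{proof}
The vector $h$ exists by (i). Up to a constant, every $\xi$ has the form $th+\zeta$ with $\zeta_u=\zeta_v=0$. We have $\En(\xi)=t^2\En(h)+\En(\zeta)$ and $S(\xi)\le|t|S(h)+O(\|\zeta\|)$. For nonconstant $\xi$, the energy is therefore positive and at least $\mathrm{const}\cdot\epsilon S(\xi)^2$. Apply Lemma~\ref{lem:basic}(b).
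\end{proof}

The parts attached to the block have fixed positive conductances, and $h$ is constant on each of them. So (i) and (ii) need only be checked on the block.

\begin{proof}[Proof of Theorem~\ref{th:main}.II for $k=2$]
Some block is a bundle of at least three paths between nodes $u$ and $v$. Since $G$ is simple, two of these paths have at least two lines each, and we make them a mirror pair. The remaining paths are stiff, with total conductance $\Gamma_0>0$.

On each path of the pair, give the even lines strengths with $\sum1/\gamma=1$, and give the odd line the strength $-1$. This fixes the susceptances. Now put $\eta=\sqrt\epsilon$ and divide the voltage $E_m$ of the two odd lines by $1+\eta$. Their strength becomes $-1/(1+\eta)$, so that each path has conductance $-\cos\varphi/\eta$. We choose
\[
 \cos\varphi=\eta\,(\Gamma_0-\epsilon)/2 .
\]

To check (i), let $\zeta_u=\zeta_v=0$. On one path of the pair, denote the differences of $\zeta$ across the even lines by $\Delta_r$ and the difference across the odd line by $\Delta_0=-\sum_r\Delta_r$. The Cauchy--Schwarz inequality gives $\Delta_0^2\le\sum_r\gamma_r\Delta_r^2$, and hence
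\[
 \sum_r\gamma_r\Delta_r^2-\frac{\Delta_0^2}{1+\eta}\ge\frac{\eta}{1+\eta}\sum_r\gamma_r\Delta_r^2 .
\]
Since $\eta\cos\varphi$ is of order $\epsilon$, condition (i) follows from \eqref{eq:bentE} and the positivity of the stiff paths.

Next, $\En(h)=\Gamma_0-2\cos\varphi/\eta=\epsilon$. The currents through the mirror pair and the stiff paths are bounded, so $S(h)=O(1)$ and (ii) holds. Across the odd line of either path of the pair, $h$ changes by $(1+\eta)/\eta\ge\epsilon^{-1/2}$. Equation \eqref{eq:rayleigh} yields $\lambda_2\le2\epsilon^2=O(\chi^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.II for $k=3$]
By Lemma~\ref{lem:graph}(b), some block is a ring of at least three pieces, two of which are parallel compositions. Call them $F_+$ and $F_-$, and write each as two parallel halves. Let $u,v$ be the terminals of $F_-$, labelled so that $v\notin F_+$. We turn $F_+$ and $F_-$ into mirror pairs. The other pieces are stiff, with total series resistance $R_0>0$.

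First we fix the strengths, treating them as conductances on $G$. All lines of $F_+$ are even, and we choose their strengths so that each half has effective conductance $1$. In a half of $F_-$, give the even lines the strength $1$ and the lines at $v$ a small negative strength. Every inner node is connected to $u$ by even lines, so the resulting quadratic form is positive definite on the inner nodes. The effective conductance is negative, as the test vector $\one_v$ shows. We rescale the strengths so that it equals $-1$.

Now choose $\cos\varphi=\epsilon$ in $F_-$ and $\cos\varphi=\epsilon'$ in $F_+$, where $\epsilon'$ is defined by
\[
 \Big(R_0+\frac1{2\epsilon'}\Big)^{-1}=2\epsilon+\epsilon^3 .
\]
Then $\epsilon'/\epsilon\to1$. For vectors vanishing at $u$ and $v$, the energy in $F_-$ is $\epsilon$ times a fixed positive definite form, by \eqref{eq:bentE}. All other conductances are positive and at least of order $\epsilon$. This proves (i).

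The pair $F_-$ has conductance $-2\epsilon$, and the rest of the ring has conductance $2\epsilon+\epsilon^3$. Hence $\En(h)=\epsilon^3$. Every piece of the ring carries a current $O(\epsilon)$. In a stiff piece, no section carries more than the total current. Thus $S(h)=O(\epsilon)$ and (ii) holds. Equation \eqref{eq:rayleigh} yields $\lambda_2\le2\epsilon^3=O(\chi^3)$.
\end{proof}

\subsection{Pure angle instability}

A subdivision of $K_4$ allows a marginal angle mode that sends no current through two odd stiff lines. If all other lines are bent by the same angle, \eqref{eq:bentZ} makes this mode invisible to the voltages.

\begin{proof}[Proof of Theorem~\ref{th:main}.II for $k=\infty$]
(1) \emph{Angles.} Let $G$ have $n$ nodes and contain a subdivision of $K_4$ with branch nodes $1,2,3,4$ and paths $\Pi_{ab}$. Give nodes $1,3$ the angle $0$ and nodes $2,4$ the angle $\pi$. Choose the angles along the paths so that $\Pi_{13}$ and $\Pi_{24}$ have no odd line and the other four paths have exactly one. Attach the remaining nodes to the subdivision by disjoint trees, and choose their angles so that the tree lines are even. We call the lines outside the paths and trees \emph{spare}.

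The odd lines $e_1$ of $\Pi_{12}$ and $e_2$ of $\Pi_{34}$ are stiff. All other lines of $G$ are bent with $\varphi=\pi/3$. Minimizing the energy over the inserted machines leaves a Laplacian $L$ on $G$. Its weights must be positive on $e_1$, $e_2$ and the even lines, and negative on the other odd lines. Apart from these signs we may choose them freely.

(2) \emph{A marginal mode without spare lines.} For the moment, give the spare lines weight zero and the tree lines weight one. Give $\Pi_{12},\Pi_{34}$ the conductance $2$ and $\Pi_{13},\Pi_{24}$ the conductance $1$. On each of $\Pi_{14},\Pi_{23}$, let $r\ge0$ be the total resistance of the even lines, and give the odd line the weight $-1/(1+r)$. Such a path has conductance $-1$. Its energy is positive definite on its inner nodes by the Cauchy--Schwarz inequality.

Minimizing over all nodes except the branch nodes gives
\begin{multline}\label{eq:K4}
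 2x^2+2y^2+(\xi_1-\xi_3)^2+(\xi_2-\xi_4)^2\\
 -(\xi_1-\xi_4)^2-(\xi_2-\xi_3)^2=2x^2+2y^2-2xy,
\end{multline}
where $x=\xi_1-\xi_2$ and $y=\xi_3-\xi_4$. So $L$ is positive semidefinite. Its kernel is spanned by $\one$ and a vector $\xi^0$ that equals $0$ on $\Pi_{12}$ and $1$ on $\Pi_{34}$.

(3) \emph{The spare lines.} Give each spare line the weight $\pm\eta$ with the required sign. Multiply the weights on $\Pi_{13},\Pi_{14},\Pi_{23}$ by factors $1+t_1$, $1+t_2$, $1+t_3$. We look for a vector $\zeta$ that vanishes at the four ends of $e_1,e_2$ and solves
\[
 L(t,\eta)(\xi^0+\zeta)=0 .
\]
The left-hand side lies in $\one^\perp$, so these are $n-1$ equations for the $n-1$ unknowns $(\zeta,t)$. At the origin, their derivative is
\[
 (\zeta,t)\mapsto L\zeta+t_1(\one_3-\one_1)+t_2(\one_4-\one_1)+t_3(\one_3-\one_2).
\]
Suppose this vanishes. Then $\zeta$ is harmonic away from the branch nodes, so it is constant on the trees and its current is constant along each path. This current is zero on $e_1$ and $e_2$. Hence $\zeta$ vanishes on $\Pi_{12}$ and $\Pi_{34}$, and then everywhere by uniqueness of the harmonic extension. It follows that $t=0$.

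The implicit function theorem now provides a solution $\xi=\xi^0+\zeta$ for small $\eta>0$. All weights have the required signs, and the $n-2$ positive eigenvalues of $L$ remain positive. Extend $\xi$ harmonically to the inserted machines. Then $\Lambda$ is positive semidefinite with kernel spanned by $\one$ and $\xi$. The stiff lines carry no flow, so \eqref{eq:bentZ} gives $d_j=(1+i\sqrt3)(\Lambda\xi)_j=0$ at every node. By \eqref{eq:div},
\begin{equation}\label{eq:kernel}
 \Lambda\xi=0,\qquad A\xi=0 .
\end{equation}

(4) \emph{Nondegeneracy and openness.} Define
\[
 \kappa=-\sum w_{j\ell}\sin(\delta_\ell-\delta_j)(\xi_\ell-\xi_j)^3,
\]
where the sum runs over the lines of the subdivided grid. A bent line from $a$ to $b$ contributes
\begin{equation}\label{eq:cubic}
 \gamma\sin\varphi\,(1-2\rho)(\xi_b-\xi_a)^3 .
\end{equation}
For small $\eta$, the lines of $\Pi_{13}$ have $\xi_a\ne\xi_b$. Changing $\rho$ on one of them at fixed $\gamma$ does not affect $L$, so we can arrange $\kappa\ne0$.

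If the susceptances are perturbed slightly, we restore the strengths through the voltages $E_m$. Then $L$ changes only on $e_1$ and $e_2$, across which $\xi$ is constant. So \eqref{eq:kernel}, the positivity of the other eigenvalues and $\kappa\ne0$ persist on an open set of susceptances.

(5) \emph{The bifurcation.} For small $\chi$, the matrix $K$ is positive definite with $\|K^{-1}\|\le2\chi$. By \eqref{eq:kernel}, $\Sigma=\Lambda-A^\top K^{-1}A$ annihilates $\one$ and $\xi$. For small $\chi$ it is positive definite on their orthogonal complement.

Fix such a $\chi$, and let $P$ and $E^f$ be the set points of our operating point. Keeping $E^f$ fixed, we solve the stationary voltage equation for nearby angles by $E(\delta)=K(\delta)^{-1}E^f/\chi$. The equilibria with powers $\tilde P\in\one^\perp$ are then the solutions of $\nabla U=\tilde P$, where
\[
 U(\delta)=\min_E\Big[\tfrac12E^\top K(\delta)E-E^\top E^f/\chi\Big].
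\]
The Hessian of $U$ is $\Sigma$. Along the line $\delta+t\xi$ we have $dE/dt=K^{-1}A\xi=0$ at $t=0$, and $A\xi=O(t)$. The third derivative of $U$ at $t=0$ is therefore the derivative of $\xi^\top\Lambda\xi$ at fixed voltages, which is $\kappa$.

Let $\tilde P=P+sP'$ with $P'\in\one^\perp$ and $\xi^\top P'\ne0$. Eliminating the directions orthogonal to $\one$ and $\xi$ by the implicit function theorem leaves
\[
 \tfrac12\kappa t^2=s\,\xi^\top P'+O(|t|^3+|st|+s^2).
\]
This is a nondegenerate saddle-node bifurcation. Along the curve of equilibria, the small eigenvalue of $\Sigma$ on $\one^\perp$ has the sign of $\kappa t$. By Proposition~\ref{prop:schur}, the branch with $\kappa t>0$ is stable. It ends at our operating point, where $\lambda_2=0$.
\end{proof}

\subsection{A system of twelve machines}

For $G=K_4$ the construction is explicit and works for every $0<\varphi<\pi/2$. All voltages equal one, and the nodes $1,2,3,4$ have the angles $0,\pi,0,\pi$. The six lines are subdivided as follows, with sections listed from the first node to the second.
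\begin{center}
\begin{tabular}{cccc}
\hline
line & susceptances & inserted angles & inserted $\xi$\\
\hline
$1$--$2$ & $12,12,12$ & $\pi/3,\ 2\pi/3$ & $0,\ 0$\\
$3$--$4$ & $12,12,12$ & $\pi/3,\ 2\pi/3$ & $1,\ 1$\\
$1$--$3$ & $4,4$ & $\varphi$ & $1/2$\\
$2$--$4$ & $4,4$ & $\pi+\varphi$ & $1/2$\\
$1$--$4$ & $2,1$ & $\varphi$ & $-1$\\
$2$--$3$ & $2,1$ & $\pi+\varphi$ & $-1$\\
\hline
\end{tabular}
\end{center}
Put $\xi_1=\xi_2=0$ and $\xi_3=\xi_4=1$. Then $\sum_\ell B_{j\ell}e^{i\delta_\ell}(\xi_j-\xi_\ell)=0$ at all twelve nodes, which is \eqref{eq:kernel}. The bent lines have strengths $\pm2$, so the form \eqref{eq:K4} becomes $2x^2+2y^2-4xy\cos\varphi$. It is positive definite in $(x,y)$. Equation \eqref{eq:cubic} gives $\kappa=-12\sin\varphi\ne0$. By step (5), this grid has a pure angle instability for all small $\chi>0$, and the coefficient $\|Av_F\|^2$ in \eqref{eq:source} vanishes there.

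Only two of the fourteen lines are critical, and their angle difference is $\pi-\varphi$. The largest line angle can thus be arbitrarily close to $\pi/2$. Corollary~\ref{cor:nocrit} therefore fails if the limit $\pi/2$ on the line angles is replaced by any larger number.

\section{Conclusion and Outlook}\label{sec:conclusion}

We have determined, up to subdivision of lines, which lossless grids admit the pure angle route to instability in the third-order model. On series-parallel grids the route is closed whenever all reactance differences are positive. Every other topology admits it after subdivision, for an open set of susceptances and small $\chi$. Together with the absence of pure voltage instabilities,\cite{Thuemler22} this clarifies the status of both pure routes of Ref.~\onlinecite{Shara18}.

For voltages in a fixed band, the linear law suggested by \eqref{eq:source} holds uniformly on cactus networks, and on all networks in the absence of critical lines. With critical lines it weakens in the worst case to $\chi^2$ for bundles and to $\chi^3$ for the remaining series-parallel topologies. Deeper nesting of series and parallel connections does not raise the exponent further.

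Our examples need tuned set points, so they are consistent with mixed instabilities being typical. We have not characterized the individual graphs that admit a pure angle instability without subdivision, and we have not optimized the polynomial dependence of the lower bounds on $N$. Those bounds use the machine model only through \eqref{eq:basic}, which suggests testing this inequality for higher-order machines and for inverters. Lossy lines will require a different argument, because the angle Laplacian is then no longer symmetric.

\appendix*
\section{Structure of series-parallel graphs}

We collect the two graph-theoretic facts used above. A \emph{ring} of pieces is obtained from a cycle by replacing each edge with a piece.

\begin{lemma}\label{lem:graph}
Let $G$ be series-parallel.
\begin{itemize}
\item[(a)] If both sides of a cut are connected, the lines of the cut form a forest.
\item[(b)] A block that is neither a line nor a bundle is a ring of at least three pieces, at least two of which are parallel compositions.
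\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose the cut contains a cycle. This cycle alternates between the two sides and has at least two nodes on each. In the first side, take a shortest path between two distinct nodes of the cycle. Its ends divide the cycle into two arcs, each of which contains a node of the second side. In the second side, take a shortest path from one arc to the other. The two paths are disjoint and meet the cycle only at their ends, and these ends interlace. Together with the cycle they form a subdivision of $K_4$, which is a contradiction.

(b) We decompose pieces maximally. The factors of a series composition are then lines or parallel compositions, and the factors of a parallel composition are lines or series compositions.

We first find two nodes between which the block has at least three parallel factors. Remove a line $e$. The remainder is a piece by Duffin's theorem. If it is a parallel composition, take the ends of $e$. Otherwise it is a series composition. Since the block is not a cycle, one of its factors is a parallel composition, and we take the terminals of this factor. The other factors together with $e$ form a further piece between these terminals.

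Let $F_1,\dots,F_r$ with $r\ge3$ be the parallel factors obtained in this way. They are not all paths, because the block is not a bundle. So one of them, say $F_1$, is a series composition that has a parallel composition among its factors. The factors of $F_1$ and the parallel composition of $F_2,\dots,F_r$ form the required ring.
\end{proof}

\end{document}
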